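# Deconvolution on Spaces of Positive Definite Symmetric Matrices when the Error Transform Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the space of $m\times m$ positive definite matrices, $m\ge2$, is to be estimated from observations corrupted by an isotropic error of known law. Kim and Richards derived a rate of convergence over Sobolev classes from a pointwise lower bound on the spherical transform of the error. We obtain the same rate from a lower bound on local geometric means of the transform, which may therefore have zeros. No logarithmic factor is lost and no moment condition is needed. We also find the exact order of the minimax risk when the transform is bounded by a temperate weight in a sufficiently wide complex tube, and reaches the order of that weight within a bounded trace-zero shift of every frequency. This covers uniformly random rotations of a fixed matrix with distinct eigenvalues or with cylindrical symmetry. It also covers some errors that satisfy the hypothesis of Kim and Richards and for which their rate is improved by a power of the sample size.

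**Key words:** Deconvolution; diffusion tensor imaging; Helgason-Fourier transform; Kunze-Stein phenomenon; minimax risk; Sobolev spaces; spherical functions.

## 1 Introduction

In diffusion tensor imaging, the motion of water in each voxel is summarized by a $3\times3$ positive definite matrix, and these matrices are recorded with noise. Kim and Richards [17, 18] treated the recovery of the density of the noise-free tensors as a deconvolution problem on $\mathcal P_m$, the space of $m\times m$ positive definite matrices, whose dimension is $d=m(m+1)/2$. Their main theorem [17, Theorem 1] concerns isotropic errors whose spherical transform $\hat\mu$ satisfies

$$|\hat\mu(t)|^{-2}\ll T^\beta\quad\text{whenever }\lambda_t<T,\tag{1}$$

where $\lambda_t$ is the Laplace eigenvalue at frequency $t$. For densities of Sobolev smoothness $\sigma>d/2$, and under a moment condition, it bounds the mean integrated squared error by a multiple of $n^{-2\sigma/(2\sigma+2\beta+d)}$.

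Haff, *et al.* [11] later gave the minimax rate for Wishart errors without the moment condition, the lower bound being worked out for $m=2$. Huckemann, *et al.* [16] studied deconvolution on the hyperbolic plane, and Asta [2, 3] studied density estimation on symmetric spaces. The deconvolution estimators in these papers divide by the error transform and require it not to vanish. This excludes some very simple errors. For example, we shall see that a cylindrically symmetric tensor with a uniformly random axis violates (1) for every $\beta$.

On the real line, zeros of the error transform are a real obstacle. They can slow the minimax rate, and moment conditions on the unknown density are then needed to restore it (Hall and Meister [12], Belomestny and Goldenshluger [4]).

In this paper we show that on $\mathcal P_m$, for every $m\ge2$, the quantity $|\hat\mu(t)|$ in (1) can be replaced by its geometric mean over a fixed complex ball of trace-zero frequency shifts. This mean is never smaller than $|\hat\mu(t)|$, and it vanishes only if $\hat\mu$ vanishes on a whole hyperplane $t_1+\dots+t_m=\text{const}$. The rate is unchanged, and it holds for all $\sigma>0$ without moment conditions. Under two regularity conditions on $\hat\mu$, which allow zeros and anisotropic decay, we determine the minimax risk up to constants. Our estimator is of minimum distance type. Its tuning depends on $\sigma$, and we make no claim about computational cost.

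Several ideas are borrowed. Division by a holomorphic transform through complex averaging, and the use of temperate weights, go back to Malgrange, Ehrenpreis and Hörmander [15]. Convolution equations on symmetric spaces were solved under Ehrenpreis' condition of slow decrease by Christensen, *et al.* [6] and Gonzalez, *et al.* [10], and complex frequencies are used for Euclidean deconvolution in [4]. The kernels produced by such division need not be square integrable, so the usual variance calculation fails. The main new step, Lemmas 4 and 5, replaces that calculation. It combines Herz's form [14] of the Kunze-Stein phenomenon with a seminorm modelled on the $J$-method of real interpolation [5].

Section 2 collects the harmonic analysis that we need, and section 3 states the results. The upper bounds are proved in section 4 and the lower bound in section 5. Section 6 treats errors with prescribed eigenvalues.

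## 2 Preliminaries

Throughout, $m\ge2$, $G=\mathrm{GL}(m,\mathbb R)$ and $K=\mathrm O(m)$. The group $G$ acts on $\mathcal P_m$ by $w\mapsto g'wg$. Densities, volumes and the norms $\|\cdot\|_p$ refer to the invariant measure $d_*w=(\det w)^{-(m+1)/2}\prod_{i\le j}dw_{ij}$, and $\|\cdot\|=\|\cdot\|_2$. We write $u\ll v$ if $u\le Cv$ for a constant $C$, and $u\asymp v$ if $u\ll v\ll u$.

Let $r(w)$ be the Euclidean length of the vector of log-eigenvalues of $w$, and let $r_0(w)=r((\det w)^{-1/m}w)$. For a $K$-invariant function $\kappa$, write $\kappa(x,y)=\kappa(x^{-1/2}yx^{-1/2})$. Then $r(x,y)$ is the Riemannian distance. Its closed balls $B(x,R)$ have volume $\ll(1+R)^me^{2|\varrho|R}$, where
$$\varrho=\tfrac14(m-1,m-3,\dots,1-m).$$

If $v$ is a finite signed measure and $\mu$ is a $K$-invariant finite measure, the convolution $v*\mu$ is the image of $v\otimes\mu$ under $(x,w)\mapsto x^{1/2}wx^{1/2}$. For a $K$-invariant function $\kappa$ this becomes $(v*\kappa)(y)=\int\kappa(x,y)\,v(dx)$. Convolution is associative, and $K$-invariant factors commute.

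Let $\mathbb R^m_0$ and $\mathbb C^m_0$ consist of the vectors whose coordinates sum to zero, let $\langle\cdot,\cdot\rangle$ be the standard bilinear pairing, and put $z_{ij}=z_i-z_j$. Define $H(w)\in\mathbb R^m$ by requiring $H_1+\dots+H_j$ to be the logarithm of the leading principal minor of order $j$. The *zonal spherical functions* are
$$h_z(w)=\int_K\exp\langle iz-\varrho,H(k'wk)\rangle\,dk,\qquad z\in\mathbb C^m .$$
The parameter $s$ of [17] is given by $s_j+\dots+s_m=iz_j-\varrho_j$, so that the set $\mathbb C^m(\rho)$ used there corresponds to real $z$. The *spherical transform* of a $K$-invariant measure or function is
$$\hat\mu(z)=\int h_{-z}\,d\mu=\int\exp\langle-iz-\varrho,H(w)\rangle\,\mu(dw).\tag{2}$$
Thus $\hat\mu$ is the Euclidean Fourier transform of $\mathcal A\mu$, the image of $e^{-\langle\varrho,H\rangle}\mu$ under $H$.

We use four standard facts; see Helgason [13, Chapter IV], Gangolli and Varadarajan [9] and Terras [19].

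**(P1)** The function $h_z(w)$ is entire and symmetric in $z_1,\dots,z_m$. It satisfies $h_z(w^{-1})=h_{-z}(w)$ and
$$\int_Kh_z(g'k'wkg)\,dk=h_z(g'g)\,h_z(w),\qquad g\in G.\tag{3}$$

**(P2)** We have $|h_z|\le1$ if $\operatorname{Im}z$ lies in the convex hull of the permutations of $\varrho$. For real $t$,
$$|h_t(w)|\le h_0(w)\ll(1+r_0(w))^Ce^{-\langle\varrho,l\rangle},$$
where $l$ lists the log-eigenvalues of $w$ in decreasing order.

Since $4\langle\varrho,l\rangle=\sum_{i<j}l_{ij}\ge(\sum_{i<j}l_{ij}^2)^{1/2}=\sqrt m\,r_0(w)$ and $\sqrt2/4>1/3$, it follows that $|\varrho|>1/3$ and
$$h_0\ll e^{-r_0/3},\qquad |h_{t+z}|\le1\quad(t\in\mathbb R^m,\ z\in\mathbb C^m_0,\ |\operatorname{Im}z|\le\tfrac13).\tag{4}$$

**(P3)** Let $d_*t=\omega(t)\,dt$, where $\omega(t)=c_m\prod_{i<j}t_{ij}\tanh(\pi t_{ij})$ with a suitable $c_m>0$. The *Helgason-Fourier transform*
$$\mathcal Hg(t,k)=\int g(w)\exp\langle-it-\varrho,H(k'wk)\rangle\,d_*w$$
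extends to an isometry of $L^2(\mathcal P_m)$ into $L^2(d_*t\,dk)$, and it equals $\hat g(t)$ for $K$-invariant $g$. It turns convolution with $\mu$ into multiplication by $\hat\mu(t)$, and the positive Laplacian $\Delta$ into multiplication by $\lambda_t=\langle t,t\rangle+|\varrho|^2$. For real $g\in L^1\cap L^2$,
$$\int_K|\mathcal Hg(t,k)|^2dk=S_g(t),\quad\text{where}\quad S_g(z)=\iint h_z(x,y)g(x)g(y)\,d_*x\,d_*y.\tag{5}$$

**(P4)** The map $\mathcal A$ is a bijection from the smooth $K$-invariant functions supported in $\{r\le R\}$ onto the smooth symmetric functions supported in $\{|H|\le R\}$. Moreover, $|\langle\eta,H(w)\rangle|\le|\eta|\,r_0(w)$ for $\eta\in\mathbb R^m_0$.

From (P2), (P3) and monotone convergence we obtain Herz's inequality: for $K$-invariant $\kappa\ge0$,
$$\|g*\kappa\|\le\|g\|\int\kappa\,h_0\,d_*w.\tag{6}$$

Finally, let $E_T=\{t\in\mathbb R^m:\lambda_t<T\}$, and let $\Pi_T$ be the corresponding spectral projection of $\Delta$. We always take $T\ge T_0=|\varrho|^2+1$, so that $E_T$ is a ball of radius at least one.

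## 3 Deconvolution density estimation on $\mathcal P_m$

We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=X^{1/2}\varepsilon X^{1/2}.\tag{7}$$
Here $X$ has an unknown density $f_X$, and $\varepsilon$ is independent of $X$ with a known $K$-invariant law $\mu$, which may be singular. The law of $Y$ is $P=f_X*\mu$. This is the convolution equation analyzed in [17]. That paper displays the two factors in the other order; we follow [11].

For $\sigma,Q>0$, let $H_\sigma(Q)$ be the set of probability densities $f\in L^2(\mathcal P_m)$ with $\|\Delta^{\sigma/2}f\|^2<Q$. The minimax risk is
$$\mathcal R_n=\inf_{\tilde f}\sup_{f_X\in H_\sigma(Q)}\mathbb E\|\tilde f-f_X\|^2,$$
the infimum being over all estimators. Bounds for $\mathcal R_n$ are for $n\to\infty$, with $m,\mu,\sigma,Q$ fixed.

Let $\mathbb B=\{z\in\mathbb C^m_0:|z|\le1/8\}$, and let $dz$ be the uniform probability measure on $\mathbb B$. By (4), $\hat\mu(t+z)$ is holomorphic in $z\in\mathbb C_0^m$ for $|\operatorname{Im}z|<1/3$, whatever $\mu$ may be. Define
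$$M(t)=\exp\int_{\mathbb B}\log|\hat\mu(t+z)|\,dz.\tag{8}$$
By subharmonicity, $M(t)\ge|\hat\mu(t)|$.

A *weight* is a positive, continuous, even and symmetric function $a$ on $\mathbb R^m$ such that, for some $A\ge1$,
$$a(t+\tau)\le A(1+|\tau|)^Aa(t),\qquad t,\tau\in\mathbb R^m.\tag{9}$$
We put $V_a(T)=\int_{E_T}a(t)^{-2}d_*t$.

**Theorem 1.** *Let $T\ge T_0$, and let $a$ be a weight such that $M\ge a$ on $E_T$. There is an estimator $f^n_X$ such that, for every density $f_X\in L^2(\mathcal P_m)$,*
$$\mathbb E\|f^n_X-f_X\|^2\le\|f_X-\Pi_Tf_X\|^2+C\,\frac{V_a(T)}n,\tag{10}$$
*where $C$ depends only on $m$ and $A$.*

The next statement contains the rates of Theorems 1 and 2 of [17], under weaker hypotheses.

**Corollary 1.** *Let $\sigma>0$. If $\beta\ge0$ and $M^{-2}\ll T^\beta$ on $E_T$ as $T\to\infty$, then*
$$\mathcal R_n\ll n^{-2\sigma/(2\sigma+2\beta+d)}.$$
*If $\beta,\gamma>0$ and $M^{-2}\ll\exp(T^\beta/\gamma)$ on $E_T$, then $\mathcal R_n\ll(\log n)^{-\sigma/\beta}$.*

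Some hypothesis on $M$ has to be checked in general. If $\varepsilon=e^U\mathbf I_m$ with $U$ uniform on an interval, then $M$ vanishes on hyperplanes and Corollary 1 does not apply. When the determinant of the error is not random, a rate is always available.

**Corollary 2.** *If $\det\varepsilon$ is almost surely constant, then $\mathcal R_n\ll(\log\log n)^{-2\sigma}$ for every $\sigma>0$.*

To determine the order of $\mathcal R_n$, we compare $\hat\mu$ with a weight $a$ from both sides.

**(U)** For some $b>|\varrho|$, the function $\hat\mu$ extends holomorphically to $\{z\in\mathbb C^m:|\operatorname{Im}z|<b\}$, and there $|\hat\mu(z)|\ll a(\operatorname{Re}z)$.

**(L)** For some $R$, we have $\max\{|\hat\mu(t+\tau)|:\tau\in\mathbb R^m_0,\ |\tau|\le R\}\gg a(t)$ for all $t\in\mathbb R^m$.

**Theorem 2.** *Let $\sigma>0$, let $a$ be a weight, and define $T_n$ by $T_n^\sigma V_a(T_n)=n$. Under* (U), *$\mathcal R_n\gg T_n^{-\sigma}$. Under* (U) *and* (L),
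$$\mathcal R_n\asymp T_n^{-\sigma}.$$

For $a(t)=\lambda_t^{-\beta/2}$ the order is $n^{-2\sigma/(2\sigma+2\beta+d)}$. Anisotropic weights arise for errors of fixed shape and random orientation.

**Theorem 3.** *Let $\varepsilon=k'w_0k$, where $w_0\in\mathcal P_m$ is fixed and $k$ is uniform on $K$. Suppose that either*

(a) *$w_0$ has exactly two distinct eigenvalues, one of them simple, and $d_0=m-1$; or*

(b) *$w_0$ has $m$ distinct eigenvalues, and $d_0=m(m-1)/2$.*

*Then, for every $\sigma>0$,*
$$\mathcal R_n\asymp n^{-2\sigma/(2\sigma+d_0+d)}.$$
*In case* (a), *$\hat\mu$ has an unbounded set of real zeros.*

In case (b) the rate is $n^{-2\sigma/(2\sigma+m^2)}$. For $m=3$ the two cases cover every non-scalar $w_0$, with rates $n^{-2\sigma/(2\sigma+8)}$ and $n^{-2\sigma/(2\sigma+9)}$.

The improvement is not confined to errors that violate (1).

**Corollary 3.** *For every $\beta>m$ there is a $K$-invariant error density that satisfies (1) with exponent $\beta$, and with no smaller exponent, for which*
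$$\mathcal R_n\asymp n^{-2\sigma/(2\sigma+2m+d)}\quad\text{for every }\sigma>0 .$$

For these errors, Theorem 1 of [17] gives only $n^{-2\sigma/(2\sigma+2\beta+d)}$, and $\beta$ may be arbitrarily large.

## 4 The estimator and the upper bounds

Write $V=V_a(T)$. Until the proof of Theorem 1 is complete, implied constants depend only on $m$ and $A$, except as stated in Lemma 1. Put $\Omega(t)=\prod_{i<j}(1+|t_{ij}|)$. This is a weight, and $\omega\ll\Omega$.

### 4.1 Two kernels

**Lemma 1.** *For every weight $a$ and every $T\ge T_0$ there is a real, smooth, $K$-invariant function $\psi$, supported in $B(\mathbf I_m,1)$, such that $\psi(w^{-1})=\psi(w)$, the transform $\hat\psi$ is even and real on $\mathbb R^m$, and*
$$\hat\psi(t)\gg a(t)^{-1}\ \ (t\in E_T),\qquad|\hat\psi(z)|\ll a(\operatorname{Re}z)^{-1}\ \ (|\operatorname{Im}z|\le b),\tag{11}$$
$$\|\psi\|^2\asymp V,\qquad\|\Delta^{s/2}\psi\|^2\ll T^sV.\tag{12}$$
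*Here $b,s\ge0$ are arbitrary, and the constants in the bounds involving them may depend on them.*

*Proof.* Let $\Phi$ be the Fourier transform of a smooth radial function supported in the unit ball of $\mathbb R^m$, chosen so that $\Phi\ge0$ on $\mathbb R^m$ and $\Phi(0)>0$. By (P4),
$$\hat\psi(z)=\int_{E_T}a(\tau)^{-1}\Phi(z-\tau)\,d\tau$$
defines a smooth $K$-invariant $\psi$ with the stated support. Since $\hat\psi$ is real and even, $\psi$ is real and invariant under inversion. The bounds (11) follow from (9), from $\Phi(0)>0$, and from the rapid decrease of $\Phi$ in every tube. The first of them gives $\|\psi\|^2\gg V$.

Each $t\in E_T$ lies in a ball of radius $1/2$ contained in $E_T$. The integral of $\omega$ over that ball is $\gg\Omega(t)$, because a fixed fraction of the ball stays a fixed distance from the hyperplanes $t_i=t_j$. Hence
$$\int_{E_T}a^{-2}\Omega\,dt\ll\int_{E_T}\int_{\tau\in E_T,\,|\tau-t|\le1}a(\tau)^{-2}\,d_*\tau\,dt\ll V.$$
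By the Cauchy-Schwarz inequality, $\hat\psi(t)^2\ll\int_{E_T}a(\tau)^{-2}\Phi(t-\tau)\,d\tau$. For $\tau\in E_T$ we have $\lambda_t^s\omega(t)\ll T^s\Omega(\tau)(1+|t-\tau|)^C$. Integration over $t$ gives the upper bounds in (12). $\square$

Put $\varpi(z)=\prod_{i<j}|\operatorname{Im}z_{ij}|$.

**Lemma 2.** *If $u\in C_c^\infty(\mathcal P_m)$ is $K$-invariant and supported in $\{r_0\le R\}$, then for $z\in\mathbb B$,*
$$\varpi(z)^2\int|\hat u(t+z)|^2\,d_*t\ll e^{R/4}\|u\|^2.$$

*Proof.* Let $\eta=\operatorname{Im}z$. We may assume that $\eta_{jl}\ne0$ for all $j<l$. Define
$$g(y)=\hat u(y)\prod_{j<l}\frac{y_{jl}}{(1-i\operatorname{sgn}(\eta_{jl})\,y_{jl})^{1/2}}.$$
For real $t$ we have
$$|g(t)|^2\asymp|\hat u(t)|^2\omega(t),\qquad|g(t+i\eta)|^2\gg\varpi(z)^2|\hat u(t+i\eta)|^2\Omega(t).$$

At $y=t+\zeta\eta$ with $\operatorname{Im}\zeta\ge0$, the expressions under the square roots have real part at least one. By (P4) and the Euclidean Paley-Wiener estimate, $\zeta\mapsto e^{iR|\eta|\zeta}g(t+\zeta\eta)$ is holomorphic and rapidly decreasing in the closed upper half-plane. It therefore belongs to the Hardy space $H^2$, so its $L^2$ norm on $\operatorname{Im}\zeta=1$ is at most its norm on the real line. Integrating over $t\perp\eta$ gives
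$$\int|g(t+i\eta)|^2dt\le e^{2R|\eta|}\int|g(t)|^2dt\ll e^{R/4}\|u\|^2.$$
Since $\omega(t)\ll\Omega(t+\operatorname{Re}z)$, the lemma follows. $\square$

The next lemma expresses $\|\Pi_Tg\|^2$ as a quadratic form in $g*\mu$.

**Lemma 3.** *Suppose that $M\ge a$ on $E_T$. There is a real, bounded, continuous, $K$-invariant function $F$ with $\int F^2h_0\,d_*w\ll V$ such that the bilinear form*
$$[v,v']=\int(v*F)(v'*\psi)\,d_*w$$
*on finite signed measures is symmetric, and*
$$[g*\mu,g*\mu]=\|\Pi_Tg\|^2\quad\text{for all real }g\in L^1\cap L^2 .$$

*Proof.* Put $\Psi(z)=\hat\mu(z)\hat\mu(-z)\hat\psi(z)$, and let $t\in E_T$. We compute geometric means over $z\in\mathbb B$. Since $|\hat\mu(-t-z)|=|\hat\mu(t+\bar z)|$, each of the first two factors of $|\Psi(t+z)|$ has geometric mean $M(t)$. The third has geometric mean at least $\hat\psi(t)$, by subharmonicity. The geometric mean of $\varpi$ is a positive constant. By (11), the geometric mean of $|\Psi(t+z)|\varpi(z)$ is therefore $\gg a(t)$.

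Let $S$ belong to the complex linear span of the functions $S_g$ in (5). By (4), $S(t+z)$ is bounded, and holomorphic for $z\in\mathbb C_0^m$ near $\mathbb B$. Subharmonicity of $\log|S|$, followed by Jensen's inequality, gives
$$|S(t)|\ll\frac1{a(t)}\int_{\mathbb B}|(S\Psi)(t+z)|\,\varpi(z)\,dz.\tag{13}$$
Thus $S\Psi\mapsto\int_{E_T}S\,d_*t$ is a well-defined linear functional, of norm $\ll1$, on a subspace of $L^1(E_T\times\mathbb B,\ a^{-1}\varpi\,d_*t\,dz)$. By the Hahn-Banach theorem there is a measurable $\theta$ with $|\theta(t,z)|\ll\varpi(z)/a(t)$ such that, for all these $S$,
$$\int_{E_T}S\,d_*t=\int_{E_T}\int_{\mathbb B}\theta(t,z)\,(S\Psi)(t+z)\,dz\,d_*t.\tag{14}$$

Define
$$F_0(w)=\int_{E_T}\int_{\mathbb B}\theta(t,z)h_{t+z}(w)\,dz\,d_*t,\qquad F(w)=\tfrac12\operatorname{Re}\{F_0(w)+F_0(w^{-1})\}.$$
These functions are bounded and continuous by (4). By (3) and the evenness of $\hat\psi$, we have $[v,v']=\iint E(x,y)\,v(dx)\,v'(dy)$, where
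$$E=\tfrac12\operatorname{Re}\int_{E_T}\int_{\mathbb B}\theta(t,z)\,\hat\psi(t+z)\,(h_{t+z}+h_{-t-z})\,dz\,d_*t.$$
Since $h_z(y,x)=h_{-z}(x,y)$, the form is symmetric and each $S_g$ is even. Applying (3) in each variable gives $S_{g*\mu}(z)=\hat\mu(z)\hat\mu(-z)S_g(z)$. Hence, by (14) and (5),
$$[g*\mu,g*\mu]=\int_{E_T}S_g\,d_*t=\|\Pi_Tg\|^2.$$

For $u$ as in Lemma 2, the Cauchy-Schwarz inequality in $t$ gives
$$\Big|\int F_0u\,d_*w\Big|=\Big|\int_{\mathbb B}\int_{E_T}\theta(t,z)\,\hat u(-t-z)\,d_*t\,dz\Big|\ll V^{1/2}e^{R/8}\|u\|.$$
As $F_0$ is $K$-invariant, duality yields $\int_{r_0<R}|F_0|^2d_*w\ll Ve^{R/4}$. The same bound holds for $F$, because inversion preserves $r_0$ and $d_*w$. By (4),
$$\int F^2h_0\,d_*w\ll V\sum_{R=1}^\infty e^{R/4-R/3}\ll V.\qquad\square$$

### 4.2 A seminorm for the observations

The kernel $F$ need not be square integrable. We shall measure $v*F$ in a norm of $L^4$ type, and $v*\psi$ in the dual norm.

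Let $\chi$ be the uniform density on $B(\mathbf I_m,1)$, and put $g^\sharp=(g^2*\chi)^{1/2}$. For a finite signed measure $v$, define the seminorms
$$\|v\|_\psi=\|(v*\psi)^\sharp\|_{4/3},\qquad\|v\|_F=\|(v*F)^\sharp\|_4 .$$
The Cauchy-Schwarz inequality on unit balls and Hölder's inequality give
$$|[v,v']|\le\int(v*F)^\sharp(v'*\psi)^\sharp\,d_*w\le\|v\|_F\|v'\|_\psi.\tag{15}$$
For a point mass, (12), (6) and Lemma 3 give
$$(\delta_y*\psi)^\sharp\ll V^{1/2}1_{B(y,2)},\qquad\|\delta_y\|_F^2=\|\delta_y*\chi*F^2\|\ll V.\tag{16}$$

Now define
$$N(v)^2=\inf\sum_{k\ge0}\big(2^{-k/2}\|v_k\|_\psi^2+2^{k/2}\|v_k\|_F^2\big),$$
the infimum being over all finite decompositions $v=\sum_kv_k$ into finite signed measures. Then $N$ is a seminorm, and it does not depend on $f_X$. By (16) and Minkowski's inequality, $N(v)\ll V^{1/2}|v|(\mathcal P_m)$.

**Lemma 4.** *For real $g\in L^1\cap L^2$, we have $\|\Pi_Tg\|\ll N(g*\mu)$.*

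*Proof.* Let $g*\mu=\sum_kv_k$, and let $c_k\ge0$ be the square root of the $k$th term in the definition of $N$. For $l\le k$, (15) gives
$$|[v_k,v_l]|\le\|v_k\|_F\|v_l\|_\psi\le2^{-(k-l)/4}c_kc_l.$$
The form is symmetric, so Lemma 3 gives
$$\|\Pi_Tg\|^2\le\sum_{k,l}2^{-|k-l|/4}c_kc_l\ll\sum_kc_k^2.\qquad\square$$

**Lemma 5.** *Let $P_n$ be the empirical measure of $n$ independent observations from any probability measure $P$ on $\mathcal P_m$. Then $\mathbb E\,N(P_n-P)^2\ll V/n$.*

*Proof.* We first note that $y\mapsto\delta_y$ is continuous for $N$. Indeed, the norms $g\mapsto\|g^\sharp\|_p$, $p=4/3$ or $4$, are $G$-invariant, and continuous compactly supported functions are dense for them, so $G$ acts continuously. Hence $N(P_n-v)$ is measurable for every fixed $v$.

Choose a maximal $1$-separated set $\{x_j\}$ in $\mathcal P_m$ and a Borel partition into cells $W_j\subset B(x_j,1)$. By comparison of volumes, the balls $B(x_j,3)$ have bounded overlap. Discarding null cells if necessary, number the cells so that $p_j=P(W_j)$ is nonincreasing in $j\ge1$.

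Let $2^L\le n<2^{L+1}$. For $0\le k<L$, let $J_k=\{j:2^k\le j<2^{k+1}\}$, and let $J_L=\{j:j\ge2^L\}$. Put $D_k=\bigcup_{j\in J_k}W_j$, and let $\xi_k$ be the restriction of $P_n-P$ to $D_k$. We use the decomposition $P_n-P=\sum_{k\le L}\xi_k$.

The numbers $m_k=2^kp_{2^k}$ satisfy $\sum_km_k\le2$, by monotonicity. For $k<L$ we have $P(D_k)\le m_k$ and $\sum_{J_k}p_j^2\le2^{-k}m_k^2$. Also $\sum_{J_L}p_j^2\le p_{2^L}\le2/n$.

*The terms involving $F$.* For independent, identically distributed random vectors $Z_i$ in a Hilbert space, expansion of the fourth power gives
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big\|^4\ll n^{-2}(\mathbb E\|Z_1\|^2)^2+n^{-3}\,\mathbb E\|Z_1\|^4.$$
Fix $x$, and apply this to $Z_i=1_{D_k}(Y_i)F(Y_i,\cdot)$ in $L^2$ of the uniform distribution on $B(x,1)$. The squared norm of $Z_i$ is $1_{D_k}(Y_i)(\delta_{Y_i}*\chi*F^2)(x)$. Integrating over $x$ and using (6), (16) and bounded overlap, we obtain
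$$\mathbb E\|\xi_k\|_F^4\ll n^{-2}\big\|P|_{D_k}*\chi*F^2\big\|^2+n^{-3}V^2\ll\frac{V^2}{n^2}\Big(\sum_{j\in J_k}p_j^2+\frac1n\Big).$$
Consequently
$$\sum_{k\le L}2^{k/2}\,\mathbb E\|\xi_k\|_F^2\ll\frac Vn\Big(\sum_{k<L}m_k+\sum_{k\le L}(2^k/n)^{1/2}\Big)\ll\frac Vn.$$

*The terms involving $\psi$, for $k<L$.* The function $(\xi_k*\psi)^\sharp$ is supported in a set of volume $\ll2^k$. By Hölder's inequality,
$$2^{-k/2}\,\mathbb E\|\xi_k\|_\psi^2\ll\mathbb E\|\xi_k*\psi\|^2\le P(D_k)\|\psi\|^2/n\ll m_kV/n.$$
The sum over $k<L$ is $\ll V/n$.

*The term involving $\psi$, for $k=L$.* Let $q=(q_j)_{j\in J_L}$, where $q_j=P_n(W_j)+p_j$. Then $\|q\|_{\ell^1}\le2$ and $\mathbb E\|q\|_{\ell^2}^2\ll\sum_{J_L}p_j^2+1/n\ll1/n$. By (16),
$$(\xi_L*\psi)^\sharp\ll V^{1/2}\sum_{j\in J_L}q_j1_{B(x_j,3)}.$$
Therefore $\|\xi_L\|_\psi^2\ll V\|q\|_{\ell^{4/3}}^2\le V\|q\|_{\ell^1}\|q\|_{\ell^2}$. It follows that
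$$2^{-L/2}\,\mathbb E\|\xi_L\|_\psi^2\ll2^{-L/2}n^{-1/2}V\ll V/n.\qquad\square$$

*Proof of Theorem 1.* Let $g_1,g_2,\dots$ be square integrable probability densities that are $L^1$-dense in the set of all probability densities. Let $\tilde g$ be the first $g_j$ for which
$$N(g_j*\mu-P_n)\le\inf_iN(g_i*\mu-P_n)+(V/n)^{1/2},$$
and define the estimator by
$$f^n_X=\Pi_T\tilde g.$$
Since $N$ is continuous in total variation, the infimum is at most $N(P-P_n)$. Hence
$$N((\tilde g-f_X)*\mu)\le2N(P_n-P)+(V/n)^{1/2}.$$
Lemmas 4 and 5 give $\mathbb E\|\Pi_T(\tilde g-f_X)\|^2\ll V/n$, and (10) follows by orthogonality. $\square$

*Proof of Corollary 1.* On $H_\sigma(Q)$ the first term in (10) is at most $QT^{-\sigma}$. Use the constant weight $a=\inf_{E_T}M$, for which $A=1$ and $V_a(T)\ll a^{-2}T^{d/2}$. Take $T=n^{2/(2\sigma+2\beta+d)}$ in the first case and $T=(\frac\gamma2\log n)^{1/\beta}$ in the second. $\square$

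### 4.3 Lower bounds for the geometric mean

**Lemma 6.** *Let $U\ge0$ be superharmonic on $\{z\in\mathbb C^m_0:|\operatorname{Re}z|<R+1,\ |\operatorname{Im}z|<1/3\}$. If $\tau\in\mathbb R^m_0$ and $|\tau|\le R$, then $\int_{\mathbb B}U\,dz\le C^{R+1}U(\tau)$, where $C$ depends only on $m$.*

*Proof.* Let $\tau',\tau''$ be points of the segment from $0$ to $\tau$ with $|\tau'-\tau''|\le1/8$. Then $\tau''+\mathbb B\subset\tau'+2\mathbb B$. As $U\ge0$, its mean over $\tau''+\mathbb B$ is at most $4^{m-1}$ times its mean over $\tau'+2\mathbb B$. By superharmonicity, the latter is at most its mean over $\tau'+\mathbb B$. Iterate $\lceil8R\rceil$ times, and note that the mean over $\tau+\mathbb B$ is at most $U(\tau)$. $\square$

*Proof of Corollary 2.* By (2), $|\hat\mu|$ is unchanged by real shifts along $(1,\dots,1)$, so it suffices to bound $M(t)$ for $t\in\mathbb R^m_0$. The function $U(z)=-\log|\hat\mu(t+z)|$ is nonnegative by (4), and $\hat\mu(0)>0$. Lemma 6 with $\tau=-t$ gives $M(t)\ge\exp(-C^{|t|+1})$, where $C$ now depends on $\mu$. Apply Theorem 1 with the constant weight $\inf_{E_T}M$ and $T=(c\log\log n)^2$. For small $c>0$ we have $V_a(T)\ll n^{1/2}$, and the result follows. $\square$

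*Proof of the upper bound in Theorem 2.* By (U) and (9), there is a constant $C$, independent of $t$, such that $U(z)=\log(Ca(t)/|\hat\mu(t+z)|)$ is nonnegative on the domain in Lemma 6. By (L), $U(\tau)\ll1$ for some $\tau\in\mathbb R^m_0$ with $|\tau|\le R$. Hence $M\ge ca$ for some $c>0$. Theorem 1, with the weight $ca$ and $T=T_n$, gives $\mathcal R_n\ll T_n^{-\sigma}$. $\square$

## 5 The lower bound

Assume (U). Let $T=T_n$, so that $V/n=T^{-\sigma}$, and let $\psi$ be as in Lemma 1. Fix $b_1,b_2$ with $|\varrho|<b_1<b_2<b$. Implied constants in this section do not depend on $n$. The next proof uses Anker's device [1] of cutting off on the Euclidean side.

**Lemma 7.** *If $v\in L^2$ is supported in $B(\mathbf I_m,1)$, then $\|e^{b_1r}(v*\psi*\mu)\|\ll\|v\|$.*

*Proof.* By (11) and (U), the function $\Theta=\hat\psi\hat\mu$ satisfies $|\Theta|\ll1$ on $|\operatorname{Im}z|\le b_2$, uniformly in $T$. For each $T$ it is also rapidly decreasing there. Let $g$ be its inverse Euclidean Fourier transform. Then $g$ is smooth and symmetric, and $e^{\langle\eta,\cdot\rangle}g$ has Fourier transform $\Theta(\cdot+i\eta)$ for $|\eta|\le b_2$.

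Let $\chi_0$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $\chi_k(H)=\chi_0(|H|-k)$ for $k\ge1$. By (P4), $\kappa_k=\mathcal A^{-1}(\chi_kg)$ is supported in $\{r\le k+1\}$. Thus $v*\kappa_k$ vanishes on $\{r>k+2\}$. By (P3), with $\mathcal F$ the Euclidean Fourier transform,
$$\|1_{\{r>k+2\}}\,(v*\psi*\mu)\|\le\|v\|\,\sup_{\mathbb R^m}|\mathcal F((1-\chi_k)g)|.$$

Use a smooth partition of unity by lattice translates to write $1-\chi_k=\sum_p\vartheta_p$. Here $p\in\mathbb Z^m$, $|p|\ge k-C$, and $\vartheta_p$ is supported within a bounded distance of $p$, with uniformly bounded derivatives of each order. Take $\eta=b_2p/|p|$, or $\eta=0$ if $p=0$. Then $\mathcal F(\vartheta_pg)$ is a constant times the convolution of $\Theta(\cdot+i\eta)$ with $\mathcal F(\vartheta_pe^{-\langle\eta,\cdot\rangle})$, and the latter has $L^1$ norm $\ll e^{-b_2|p|}$. Summing over $p$, the supremum above is $\ll k^{m-1}e^{-b_2k}$. Since also $\|v*\psi*\mu\|\ll\|v\|$ and $b_1<b_2$, the lemma follows by summing over shells. $\square$

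*Proof of the lower bound in Theorem 2.* We use Assouad's method [20] on a large subset of a cube.

*A base density.* The function $e^{-2b_1r}$ is integrable because $b_1>|\varrho|$. Normalize it, convolve it with a smooth compactly supported $K$-invariant density, and then convolve it with the law of $e^U\mathbf I_m$, where $U$ is uniform on $[-L,L]$. Call the result $f_0$. The transform of the last factor is bounded by one and tends to zero almost everywhere as $L\to\infty$. We can therefore fix $L$ so that $\|\Delta^{\sigma/2}f_0\|^2<Q/4$.

For a $K$-invariant probability measure $\nu$ we have $(g*\nu)(y)=\int g(y^{1/2}w^{-1}y^{1/2})\,\nu(dw)$. The triangle inequality then shows that $f_0\gg e^{-2b_1r}$ and $f_0*\mu\gg e^{-2b_1r}$.

*Perturbations.* The map $v\mapsto v*\psi$ from real $L^2(B(\mathbf I_m,1))$ to $L^2(\mathcal P_m)$ is Hilbert-Schmidt, with squared Hilbert-Schmidt norm $\operatorname{vol}B(\mathbf I_m,1)\,\|\psi\|^2$. The same holds with $\Delta^{\sigma/2}\psi$ in place of $\psi$. By the singular value decomposition and (12), there are finitely many orthonormal $v_1,\dots,v_J$ such that the functions $\phi_j=v_j*\psi$ are nonzero and orthogonal, and
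$$\sum_j\|\phi_j\|^2\gg V,\qquad\sum_j\|\Delta^{\sigma/2}\phi_j\|^2\ll T^\sigma V=n.\tag{17}$$
The $\phi_j$ are smooth and supported in $B(\mathbf I_m,2)$. Put $u_j(x)=\phi_j(x)-\phi_j(e^5x)$. The map $x\mapsto e^5x$ comes from $G$ and moves this ball off itself. So the $u_j$ are orthogonal, have integral zero, and also satisfy (17). By Lemma 7,
$$\|e^{b_1r}(u_j*\mu)\|\ll1.\tag{18}$$

For $\epsilon\in\{-1,1\}^J$, let $U_\epsilon=n^{-1/2}\sum_j\epsilon_ju_j$. With uniformly random signs, (17) gives $\mathbb E\|\Delta^{\sigma/2}U_\epsilon\|^2\ll1$. We claim that $\mathbb E\|U_\epsilon\|_\infty\ll1$ as well.

For $x,y\in B(\mathbf I_m,2)$, Bessel's inequality and (P3) give
$$\sum_j(\phi_j(x)-\phi_j(y))^2\le\|(\delta_x-\delta_y)*\psi\|^2=2\int\hat\psi(t)^2\,(1-\operatorname{Re}h_t(x,y))\,d_*t.$$
The function $\operatorname{Re}h_t$ attains its maximum $1$ at $\mathbf I_m$, and by its definition its second derivatives on $B(\mathbf I_m,4)$ are $\ll\lambda_t$. Hence $1-\operatorname{Re}h_t(x,y)\ll\min(1,\lambda_tr(x,y)^2)$. With $s=\min(\sigma,1)$, (12) yields
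$$n^{-1}\sum_j(\phi_j(x)-\phi_j(y))^2\ll T^{-\sigma}\min(1,Tr(x,y)^2)\le r(x,y)^{2s}.$$
So $n^{-1/2}\sum_j\epsilon_j\phi_j$ has sub-Gaussian increments for the metric $r^s$, and it vanishes on the boundary of $B(\mathbf I_m,2)$. Dudley's inequality [21, Section 8.1] bounds its expected uniform norm by a constant times $\int_0^\infty(\log\mathcal N(\delta))^{1/2}d\delta$, where $\mathcal N(\delta)$ is the covering number of the ball in that metric. This integral is finite, since $\mathcal N(\delta)\ll\delta^{-d/s}$ for small $\delta$. The claim follows.

*Testing.* By Markov's inequality there is a set $\mathcal G$, containing at least three quarters of the sign vectors, on which $\|\Delta^{\sigma/2}U_\epsilon\|+\|U_\epsilon\|_\infty\ll1$. All the $U_\epsilon$ are supported in one fixed compact set. For a small fixed $\gamma>0$ and all $\epsilon\in\mathcal G$, the functions $f_\epsilon=f_0+\gamma U_\epsilon$ therefore satisfy $f_\epsilon\ge f_0/2$ and belong to $H_\sigma(Q)$.

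Suppose that $\epsilon,\epsilon'\in\mathcal G$ differ only in coordinate $j$. By (18),
$$\int\frac{(f_\epsilon*\mu-f_{\epsilon'}*\mu)^2}{f_\epsilon*\mu}\,d_*w\ll\frac{\gamma^2}n\int(u_j*\mu)^2e^{2b_1r}\,d_*w\ll\frac{\gamma^2}n.$$
Decrease $\gamma$ so that this is at most $1/(2n)$. The $\chi^2$-divergence between the laws of the two samples is then at most $e^{1/2}-1<1$, and their total variation distance is at most $1/2$. Hence every estimator $\tilde f$ satisfies
$$\mathbb E_\epsilon\frac{(\int(\tilde f-f_\epsilon)u_j)^2}{\|u_j\|^2}+\mathbb E_{\epsilon'}\frac{(\int(\tilde f-f_{\epsilon'})u_j)^2}{\|u_j\|^2}\ge\frac{\gamma^2\|u_j\|^2}n.$$
For each $j$, at least half of the sign vectors belong to such a pair. Summing over $j$ and using Bessel's inequality and (17), we conclude that
$$\max_{\epsilon\in\mathcal G}\mathbb E_\epsilon\|\tilde f-f_\epsilon\|^2\ge2^{-J}\sum_{\epsilon\in\mathcal G}\mathbb E_\epsilon\|\tilde f-f_\epsilon\|^2\gg\frac1n\sum_j\|u_j\|^2\gg\frac Vn=T_n^{-\sigma}.\qquad\square$$

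The densities $f_\epsilon$ are smooth, so the lower bound also holds for the class of $C^\infty$ densities used in [17].

## 6 Errors with prescribed eigenvalues

We begin with an elementary formula. If $q\in C_c^\infty(\mathbb R^p)$ and $\operatorname{Re}\zeta_k\ge1$ for all $k$, then
$$\int_{(0,\infty)^p}q(y)\prod_ky_k^{-1/2}e^{-\zeta_ky_k}\,dy=(q(0)+\delta(\zeta))\prod_k(\pi/\zeta_k)^{1/2},\tag{19}$$
where $\delta(\zeta)$ is bounded and tends to zero as $\min_k|\zeta_k|\to\infty$. To see this, write $q(y)=\int\tilde q(s)e^{i\langle s,y\rangle}ds$ with $\tilde q$ a Schwartz function. The left side equals $\int\tilde q(s)\prod_k(\pi/(\zeta_k-is_k))^{1/2}ds$. Each ratio $\zeta_k^{1/2}(\zeta_k-is_k)^{-1/2}$ is bounded in modulus by $(1+|s_k|)^{1/2}$ and tends to $1$ as $|\zeta_k|\to\infty$, so dominated convergence applies.

**Lemma 8.** *Let $\mu$ have compact support, and let $\det\varepsilon$ be constant. Let $\alpha_1,\dots,\alpha_p\in\mathbb R^m_0$ satisfy $\langle\xi,\alpha_k\rangle\ge1$ for some $\xi$ and all $k$. Suppose that, near a point $H^0$, the measure $\mathcal A\mu$ is the image of $q(y)\prod_ky_k^{-1/2}dy$ on $(0,\infty)^p$ under $y\mapsto H^0-\sum_ky_k\alpha_k$, where $q$ is smooth near $0$ and $q(0)>0$. Then there is a rapidly decreasing $\varphi\ge0$ such that*
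$$\prod_k(1+|\langle\alpha_k,t\rangle|)^{-1/2}\le\int_{\mathbb R^m_0}|\hat\mu(t+\tau)|\,\varphi(\tau)\,d\tau,\qquad t\in\mathbb R^m.$$

*Proof.* Let $\vartheta_0$ be smooth, with small support, and equal to $1$ at $H^0$. Put $\vartheta(H)=\vartheta_0(H)e^{L\langle\xi,H-H^0\rangle}$, where $L\ge1$. Since $\sum_ky_k\le\langle\xi,H^0-H\rangle$, the cutoff confines $y$ to a small neighborhood of $0$. Up to a factor of modulus one, $\mathcal F(\vartheta\,\mathcal A\mu)(t)$ is thus an integral of the form (19), with $\zeta_k=\langle L\xi-it,\alpha_k\rangle$ and an amplitude independent of $L$ and $t$.

Fix $L$ so large that $|\delta(\zeta)|\le q(0)/2$ for all $t$. Then
$$|\mathcal F(\vartheta\,\mathcal A\mu)(t)|\gg\prod_k(1+|\langle\alpha_k,t\rangle|)^{-1/2}.$$
On the other hand, $\mathcal A\mu$ is carried by $H^0+\mathbb R^m_0$. Fourier inversion of $\vartheta$ on this hyperplane expresses $\mathcal F(\vartheta\,\mathcal A\mu)(t)$ as the integral of $\hat\mu(t+\tau)$ against a Schwartz function of $\tau\in\mathbb R^m_0$. $\square$

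*Proof of Theorem 3.* In each case we find a weight $a$ and a rapidly decreasing $\varphi$ such that, on $\mathbb R^m$,
$$|\hat\mu(t)|\ll a(t)\le\int_{\mathbb R^m_0}|\hat\mu(t+\tau)|\,\varphi(\tau)\,d\tau.\tag{20}$$
This implies (U). Indeed, if $\vartheta\in C_c^\infty$ equals $1$ on the support of $\mathcal A\mu$, then $\hat\mu(\cdot+i\eta)$ is a constant times the convolution of $\hat\mu$ with $\mathcal F(\vartheta e^{\langle\eta,\cdot\rangle})$, and (9) applies. It also implies (L), since for large $R$ the part $|\tau|>R$ of the integral in (20) is at most $a(t)/2$. Below, $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$.

*Case* (a). Multiplying $w_0$ by a positive scalar does not change $|\hat\mu|$ on $\mathbb R^m$. We may therefore take $\varepsilon=\mathbf I_m+(e^\ell-1)uu'$, where $\ell\ne0$ and $u$ is uniform on the unit sphere. The leading minor of order $j$ is $1+(e^\ell-1)(u_1^2+\dots+u_j^2)$. Hence $H(\varepsilon)=\ell y$, where $y$ lies in the simplex $\Sigma=\{y\ge0:\sum_jy_j=1\}$ and
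$$u_1^2+\dots+u_j^2=\frac{e^{\ell(y_1+\dots+y_j)}-1}{e^\ell-1}.$$
The vector $(u_j^2)$ has the Dirichlet distribution with all parameters $1/2$. On changing variables in (2), the exponential factors combine to a constant, and
$$\hat\mu(t)=c\int_\Sigma e^{-i\ell\langle t,y\rangle}\prod_{j=1}^m\sinh(|\ell|y_j/2)^{-1/2}\,dy,\qquad c>0.$$

Take a smooth partition of unity on $\Sigma$ subordinate to the sets $\{y_j>1/(2m)\}$. On the $j$th piece use the coordinates $y_k$, $k\ne j$. That piece contributes $e^{-i\ell t_j}$ times an integral (19) with $\zeta_k=1+i\ell(t_k-t_j)$, and $q(0)$ is the same positive number for every $j$. This gives the first inequality in (20), with
$$a(t)=\sum_{j=1}^m\prod_{k\ne j}(1+|t_j-t_k|)^{-1/2}.$$
The second follows from Lemma 8, applied at each vertex $H^0=\ell\mathbf e_j$ with the vectors $\ell(\mathbf e_j-\mathbf e_k)$, $k\ne j$.

*Case* (b). Let $a=\Omega^{-1/2}$. Duistermaat, Kolk and Varadarajan [7, Theorem 11.1] proved that, for fixed $w_0$ with distinct eigenvalues, $|h_t(w_0)|\ll\prod_{i<j}(1+|t_{ij}|)^{-1/2}$ for all real $t$. This is the first inequality in (20).

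For the second, let $x^{(j)}_1>\dots>x^{(j)}_j$ be the eigenvalues of the leading $j\times j$ block of $\varepsilon$. Given $x^{(j+1)},\dots,x^{(m)}$, the vector $x^{(j)}$ has the Dixon-Anderson density [8, Section 4.2]
$$c_j\prod_{i<l}\big(x^{(j)}_i-x^{(j)}_l\big)\prod_{i,l}\big|x^{(j)}_i-x^{(j+1)}_l\big|^{-1/2}$$
on the region $x^{(j+1)}_i>x^{(j)}_i>x^{(j+1)}_{i+1}$. Put $y_{i,j}=\log(x^{(j+1)}_i/x^{(j)}_i)$ for $1\le i\le j<m$, and $H^0=(\log x^{(m)}_i)_i$. Since $H_1+\dots+H_j=\sum_i\log x_i^{(j)}$,
$$H(\varepsilon)=H^0-\sum_{i\le j}y_{i,j}(\mathbf e_i-\mathbf e_{j+1}).$$
Near $y=0$, the interlacing conditions reduce to $y_{i,j}>0$. The only differences in the joint density that vanish at $y=0$ are $x^{(j+1)}_i-x^{(j)}_i$, and each is $y_{i,j}$ times a smooth positive function. Thus Lemma 8 applies, with $\xi=2\varrho$, and gives (20).

*The rate.* In both cases $a^{-2}\ll T^{d_0/2}$ on $E_T$. On the part of $E_T$ where all $|t_{ij}|\ge c\sqrt T$, with $c$ small, we have $a^{-2}\gg T^{d_0/2}$, and this part has Plancherel measure $\gg T^{d/2}$. Hence $V_a(T)\asymp T^{(d_0+d)/2}$, and Theorem 2 gives the stated order.

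*The zeros in case* (a). Let $\xi\in\mathbb R^m$ have distinct entries, placed symmetrically about $0$. Then $\hat\mu(s\xi)$ is real for real $s$, because $\overline{\hat\mu(t)}=\hat\mu(-t)$ and $\hat\mu$ is symmetric. By (19), as $s\to\infty$,
$$s^{(m-1)/2}\hat\mu(s\xi)=\sum_jc_je^{-i\ell s\xi_j}+o(1),\qquad c_j=c\prod_{k\ne j}\big(i\ell(\xi_k-\xi_j)\big)^{-1/2},$$
with $c>0$. Opposite entries of $\xi$ have conjugate coefficients, so the sum is a real almost periodic function of $s$. It suffices to choose $\xi$ so that this function takes both signs.

If $m$ is even, the function is nonzero and has mean zero, so any $\xi$ will do. If $m$ is odd, let the three middle entries be $-\gamma,0,\gamma$, and let $\gamma\to0$ with the other entries fixed. The three corresponding coefficients have order $1/\gamma$, with moduli asymptotically in the ratio $1:\sqrt2:1$, while the others stay bounded. Since $2>\sqrt2$, the sum takes both signs for small $\gamma$. $\square$

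*Proof of Corollary 3.* The heat kernel at time $s$ is a $K$-invariant probability density with transform $e^{-s\lambda_t}$ [19]. Mixing over a gamma distribution of times gives, for each $\alpha>0$, a density $\nu_\alpha$ with transform $(1+\lambda_t)^{-\alpha/2}$. This transform is holomorphic for $|\operatorname{Im}z|^2<|\varrho|^2+1/2$, and its modulus there is $\ll\lambda_{\operatorname{Re}z}^{-\alpha/2}$.

Let $\mu$ and $a$ be as in case (a), and let $\check\mu$ be the law of $\varepsilon^{-1}$. The error density $\frac12\,\nu_1*\mu*\check\mu+\frac12\,\nu_\beta$ has transform
$$\tfrac12\,\hat\mu(z)\hat\mu(-z)(1+\lambda_z)^{-1/2}+\tfrac12(1+\lambda_z)^{-\beta/2}.$$
On $\mathbb R^m$ the first term is nonnegative and vanishes on an unbounded set. So (1) holds with exponent $\beta$ and with no smaller exponent.

Let $a_1(t)=a(t)^2\lambda_t^{-1/2}$. This is a weight, and $a_1(t)\gg\lambda_t^{-m/2}$. Since $\beta>m$, and since $\mu$ satisfies (U) and (L) with the weight $a$, the new error satisfies (U) and (L) with the weight $a_1$. As in the proof of Theorem 3, $V_{a_1}(T)\asymp T^{m+d/2}$. Theorem 2 completes the proof. $\square$
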